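# Sharp Limits of Convexity for Stochastic Multidimensional Knapsack Problems without a Common Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoda and Prékopa gave a convex relaxation of the $m$-dimensional knapsack problem with a joint probabilistic constraint, for special distributions such as gamma sizes with one scale per dimension. The relaxation is defined for all independent infinitely divisible sizes. We study it at a fixed probability level $q\in(1/2,1)$. Any two laws from different convolution semigroups make it NP-hard to approximate within some constant, provided that both are normal with positive means or both are nonnegative with an exponential moment. We then determine the worst-case factor by which the relaxed feasible set must be dilated to cover its convex hull. As $m\to\infty$, this factor is asymptotic to $\ln m/\ln\ln m$ for gamma sizes, to $\sqrt{2m/\ln(1/q)}$ for all nonnegative sizes, and to $2$ if each dimension uses one arbitrary nonnegative semigroup. For normal sizes its supremum over $m$ tends to $4/3$ as $q\to1$. Each factor is matched by an NP-hardness result, with the same leading constant except in the square-root case.

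**Keywords:** probabilistic constraints; multidimensional knapsack problem; infinite divisibility; nonconvexity; hardness of approximation

## 1 Introduction.

In the stochastic multidimensional knapsack problem, each item consumes random amounts of $m$ resources. We look for a most valuable set of items that respects all $m$ capacities with probability at least $q$. Fortz & Poss [8] observed that a single such constraint can be linearized when the sizes belong to a suitable one-parameter family closed under convolution. Yoda & Prékopa [17] treated the joint constraint. They proved that a continuous relaxation is convex for gamma, normal, Poisson and binomial sizes, with a condition on the parameters in the normal case. Within each dimension, their gamma sizes share a scale and their normal sizes share a variance-to-mean ratio.

In this relaxation, a fraction of an item has a fractional convolution power of its size distribution. The relaxation therefore makes sense for all infinitely divisible sizes. It is also the exact model for divisible activities whose consumption has stationary independent increments. We ask how much of the convexity survives beyond the families of [17], and whether another method could replace it.

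Our first answer is that two different light-tailed semigroups already make the continuous problem NP-hard to approximate (Theorem 3.1). For two distinct gamma scales, however close, the hardness factor is of order $\ln m/\ln\ln m$. Our second answer is quantitative. Let $\kappa$ be the infimum of the factors by which the relaxed feasible set can be dilated to cover its convex hull, so that $\kappa=1$ in [17]. For independent infinitely divisible sizes, fixed $q\in(1/2,1)$ and $m\to\infty$, we prove the following.

| Item sizes | Worst-case $\kappa$ | NP-hard within |
|---|---|---|
| one nonnegative semigroup per dimension | $2-o(1)$ | $2-\varepsilon$ |
| normal, positive means | at least $4/3-o(1)$; at most $4/3+\varepsilon$ if $q\ge q_0(\varepsilon)$ | $4/3-\varepsilon$ |
| gamma, arbitrary scales | $(1+o(1))\ln m/\ln\ln m$ | $(1-\varepsilon)\ln m/\ln\ln m$ |
| all nonnegative laws, or just multiples of Poisson variables | $(1+o(1))\sqrt{2m/\ln(1/q)}$ | $\Omega(\sqrt m)$ |

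The last three upper bounds come from explicit linear programs. The bound for gamma sizes holds for all nonnegative laws with a completely monotone Lévy density. Binomial sizes are not infinitely divisible and are not treated here.

The closest earlier work on unequal parameters concerns a single constraint. For normal sizes, Goyal & Ravi [9] gave an approximation scheme, and Kim & Lee [13] solved the one-dimensional case of our relaxation in polynomial time. De [4] gave approximation schemes for wider classes of sizes, with a slightly relaxed probability level. In the theory of effective bandwidths it is known that the Chernoff approximation of a one-dimensional feasible set has a convex complement (see Kelly [12]). That observation underlies our proof of Theorem 3.1. Kleinberg et al. [14] obtained worst-case guarantees from effective bandwidths, and we borrow their idea of treating exceptionally large sizes separately. Convexity theorems for a random technology matrix, such as that of Henrion & Strugarek [11], concern a different relaxation, in which the variable multiplies the size. We know of no earlier sharp bounds on $\kappa$ for the joint constraint, nor of hardness results for the relaxation of [17].

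Section 2 states the problem and gives a general reduction. Section 3 treats the individual classes of distributions. Section 4 contains two numerical examples.

## 2 Formulation of the problem.

### 2.1 Relaxed problem with infinitely divisible item sizes.

Fix a rational $q\in(1/2,1)$ and put $B:=-\ln q$. Constants may depend on $q$. There are $n$ items with values $v_j\ge0$ and $m$ dimensions, called rows, with capacities $W_i>0$. The sizes $\xi_{ij}$ are independent and infinitely divisible. In any one instance they are either all nonnegative, or all normal with positive mean and variance. In both cases we also allow $\xi_{ij}=0$.

For an infinitely divisible $\xi$, let $\xi(t)$ be the Lévy process with $\xi(1)$ distributed as $\xi$. The laws of $\xi(t)$, $t\ge0$, form the *semigroup* of $\xi$. Taking these processes independent, define the *risk* of row $i$ by

$$H_i(\boldsymbol x):=-\ln\mathbb P\Big(\sum_{j=1}^n\xi_{ij}(x_j)\le W_i\Big).$$

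The relaxed problem is to maximize $\sum_jv_jx_j$ over

$$\mathcal S:=\Big\{\boldsymbol x\in[0,1]^n\ \Big|\ \sum_{i=1}^mH_i(\boldsymbol x)\le B\Big\}.\tag{2.1}$$

The 0-1 points of $\mathcal S$ are the feasible selections. For the gamma, normal and Poisson models of [17], $\mathcal S$ is the set proved convex there.

A row with overflow probability $P$ has risk at least $P$, and at most $2P$ if $P\le1/2$. The function $\min(H_i,\ln2)$ is nondecreasing in each variable, so $\mathcal S$ is closed downward. We measure its nonconvexity by

$$\kappa(\mathcal S):=\inf\{c\ge1\mid\operatorname{conv}\mathcal S\subseteq c\,\mathcal S\}.$$

Equivalently, $\kappa(\mathcal S)$ is the infimum of the $c$ for which some convex set $\mathcal C$ satisfies $\mathcal C\subseteq\mathcal S\subseteq c\,\mathcal C$. For a class of instances, $\kappa_m$ denotes the supremum of $\kappa(\mathcal S)$ over those with $m$ rows.

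A class is *$c$-hard* if it is NP-hard to distinguish between the following cases:

- $\mathcal S$ contains a 0-1 point of value $1$;
- every point of $\mathcal S$ has value less than $1/c$.

Cutting every item into many equal independent pieces preserves both cases. Thus this kind of hardness is not caused by integrality.

Most of our upper bounds exhibit a polytope $\mathcal P$ with $\mathcal S\subseteq\mathcal P\subseteq c\,\mathcal S$. We then say that *a linear program has ratio $c$*, which implies $\kappa(\mathcal S)\le c$. Each $\mathcal P$ is the projection of a system with variables in $[0,1]$ and polynomially many further inequalities, whose constant terms are at least $B$. Rounding the coefficients to inverse polynomial accuracy therefore costs a factor arbitrarily close to $1$. For normal, gamma and scaled Poisson sizes, this gives polynomial-time approximation algorithms.

We need the following property of subordinators (nondecreasing Lévy processes), which goes back to Esary et al. [5].

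**Lemma 2.1.** *Let $X$ be a subordinator and $H(t):=-\ln\mathbb P(X(t)\le W)$. Then $H(ut)\le uH(t)$ for $0<u\le1$.*

*Proof.* Let $u=k/r$ and split $X(t)$ into $r$ independent, identically distributed increments. Let $A_j$ be the event that the $k$ cyclically consecutive increments starting with the $j$th have sum at most $W$. Each increment enters $k$ of these events. The generalized Hölder inequality of Finner [7] gives

$$\mathbb P(X(t)\le W)\le\mathbb P\Big(\bigcap_jA_j\Big)\le\prod_j\mathbb P(A_j)^{1/k}=\mathbb P(X(ut)\le W)^{1/u}.$$

For irrational $u$, approach $u$ from above and use the monotonicity of $H$. □

### 2.2 From a single row to a hard instance.

Fix an integer $k$ and $\gamma\in(0,1]$. A *pattern of level $\delta$ and ratio $c\ge1$* is a single row with $k$ items whose risk function $H$, defined on $\mathbb R_+^k$, satisfies

$$\frac1k\sum_{a=1}^kH(\boldsymbol e_a)\le\delta,\qquad H\Big(\frac{\boldsymbol 1}{ck}\Big)\ge(1+\gamma)\delta.\tag{2.2}$$

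Here the $\boldsymbol e_a$ are the unit vectors and $\boldsymbol 1$ is their sum.

Every class considered below is defined by a condition on individual rows. The condition is preserved when sizes are repeated or replaced by members of their semigroups. Each class also contains a semigroup with positive mean and finite variance. The next theorem refers to such classes.

**Theorem 2.1.** *Suppose that, for fixed $k,\gamma$ and all small $\delta$, a class contains a pattern of level $\delta$ and ratio $c(\delta)\le\ln(1/\delta)$. Suppose also that for rational $\delta$ the pattern can be computed in time polynomial in $1/\delta$ and the length of $\delta$. Then:*

1. *For all large $m$, we have $\kappa_m\ge c(\delta)$ for some $\delta=\Theta(1/m)$.*
2. *For every $\varepsilon\in(0,1)$, the class is $(1-\varepsilon)c(\delta)$-hard, where $\delta=\Theta(1/m)$.*

The proof uses two known results.

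*Label cover* (Raz [16]; see Feige [6] for the regular form). An instance consists of a simple biregular bipartite graph on $U\cup V$, label sets $\Sigma$ and $R$, and a map $\pi_{uw}:\Sigma\to R$ for each edge $uw$. Labels $l$ for $u\in U$ and $r$ for $w\in V$ satisfy the edge if $\pi_{uw}(l)=r$. For every $\sigma>0$ there are fixed $\Sigma,R$ for which it is NP-hard to decide whether all edges can be satisfied or at most a fraction $\sigma$ can.

*Expander walks* (see Arora & Barak [2] and Healy [10]). Given a set $U$ of size $N$ and $T=O(\ln N)$, one can construct in polynomial time a multiset $\Omega$ of sequences $\boldsymbol u\in U^T$, called walks, with two properties. Each coordinate of a uniformly chosen walk is uniform on $U$. Moreover, if $f_A(\boldsymbol u)$ is the fraction of coordinates lying in $A\subseteq U$, then for all $\eta>0$

$$\mathbb P\big(|f_A(\boldsymbol u)-|A|/N|\ge\eta\big)\le2e^{-\eta^2T/8}.\tag{2.3}$$

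The colorings below adapt the partition systems of [6]. The use of walks follows Alon et al. [1] and is related to the fortification of Moshkovitz [15].

*Proof.* 1. Let $m'=k\lfloor m/k\rfloor$ and $\delta=B/m'$. Take $k$ items. Use each cyclic shift of the pattern in $m'/k$ rows, and leave the other rows empty. By (2.2), every $\boldsymbol e_a$ lies in $\mathcal S$ and $\boldsymbol 1/(ck)$ does not.

2\. Choose a rational $B'\in(B/(1+\gamma),B)$, and then $\sigma>0$ such that

$$(1-2k\sqrt\sigma/\varepsilon)(1+\gamma)B'>B.\tag{2.4}$$

Take a label cover instance with $N=|U|$ large, and put $T=\lceil\ln N\rceil$.

*Items.* An item is a pair $(\boldsymbol u,\boldsymbol l)\in\Omega\times\Sigma^T$ such that $\pi_{u_iw}(l_i)=\pi_{u_jw}(l_j)$ whenever $u_i$ and $u_j$ have a common neighbor $w$. Its value is $1/|\Omega|$. Define the linear forms

$$
\begin{aligned}
g(\boldsymbol u)&:=\sum_{\boldsymbol l}x_{\boldsymbol u,\boldsymbol l},\\
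z_u(l)&:=\frac N{T|\Omega|}\sum_{(\boldsymbol u,\boldsymbol l)}x_{\boldsymbol u,\boldsymbol l}\,\big|\{i\mid u_i=u,\ l_i=l\}\big|,\\
y_w(r)&:=\mathbb E_{u\sim w}\sum_{l:\ \pi_{uw}(l)=r}z_u(l),
\end{aligned}\tag{2.5}
$$

where $\mathbb E_{u\sim w}$ averages over the neighbors of $w$. The value of $\boldsymbol x$ is $v=\mathbb E_{\boldsymbol u}\,g(\boldsymbol u)$.

*Main rows.* Put $m_0=|V|k^{|R|}|\Omega|$ and take the pattern of level $\delta=B'/m_0$. For each $w\in V$ and each coloring $\chi:R\to\{1,\dots,k\}$, create $|\Omega|$ rows with risk $H(\boldsymbol y_{w,\chi})$, where

$$y_{w,\chi}(a):=\sum_{r:\ \chi(r)=a}y_w(r).$$

By the definition of items, each variable occurs in at most one coordinate $a$ of $\boldsymbol y_{w,\chi}$. Its size in this row thus belongs to the semigroup of the $a$th pattern item, so the row lies in the class.

*Auxiliary rows.* Fix a law $\xi$ of the class with mean $\mu>0$ and finite variance, and a rational $\mu'\in(\mu,2\mu)$. For each walk $\boldsymbol u$, add a row with load $\xi(Mg(\boldsymbol u))$ and capacity $M\mu'$. Let $M$ be a large constant times $|\Omega|$. By Chebyshev's inequality, these rows force $g(\boldsymbol u)\le2$ on $\mathcal S$, and their total risk is at most $B-B'$ when $g\equiv1$. Altogether $m_0\le m\le2m_0$, and the instance has polynomial size.

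Suppose that some labeling satisfies all edges. For every walk select the item given by this labeling. Then $g\equiv1$, and $\boldsymbol y_{w,\chi}=\boldsymbol e_{\chi(r)}$, where $r$ is the label of $w$. The main rows have total risk at most $m_0\delta=B'$. Hence the selection is feasible and has value $1$.

Suppose now that at most a fraction $\sigma$ of the edges can be satisfied, but that some $\boldsymbol x\in\mathcal S$ has value $v\ge1/((1-\varepsilon)c)$. Then $1/v=O(\ln N)$. Put $z_u=\sum_lz_u(l)$, so that $\mathbb E_uz_u=v$. Let $A=\{u\mid z_u>v\}$ and $\eta=\sqrt\sigma/4$. By (2.3), for large $N$,

$$\mathbb E_u|z_u-v|=2\,\mathbb E_{\boldsymbol u}\Big[g(\boldsymbol u)\Big(f_A(\boldsymbol u)-\frac{|A|}N\Big)\Big]\le2\eta v+8e^{-\eta^2T/8}\le\sqrt\sigma\,v.\tag{2.6}$$

Let $p_u(l)=z_u(l)/z_u$, with any probability vector if $z_u=0$. Define $p_w$ and $\boldsymbol p_{w,\chi}$ from the $p_u$ as $y_w$ and $\boldsymbol y_{w,\chi}$ were defined from the $z_u$. Labeling the vertices independently according to $p_u$ and $p_w$ satisfies an expected fraction $\mathbb E_w\sum_rp_w(r)^2$ of the edges. This quantity is therefore at most $\sigma$. The colors of different labels are independent under a uniform $\chi$, so

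$$\mathbb E_{w,\chi}\|\boldsymbol p_{w,\chi}-\boldsymbol 1/k\|_2^2=(1-1/k)\,\mathbb E_w\sum_rp_w(r)^2\le\sigma.$$

We also have $\|\boldsymbol y_{w,\chi}-v\boldsymbol p_{w,\chi}\|_1\le\mathbb E_{u\sim w}|z_u-v|$. Biregularity and (2.6) now give

$$\mathbb E_{w,\chi}\|\boldsymbol y_{w,\chi}-v\boldsymbol 1/k\|_\infty\le2\sqrt\sigma\,v.$$

Since $v/k-1/(ck)\ge\varepsilon v/k$, Markov's inequality shows that $\boldsymbol y_{w,\chi}\ge\boldsymbol 1/(ck)$ in all but a fraction $2k\sqrt\sigma/\varepsilon$ of the main rows. By monotonicity, (2.2) and (2.4), the total risk exceeds $B$. This is a contradiction. □

## 3 Nonconvexity of the relaxed problem for various distributions.

### 3.1 Nonconvexity result for any two semigroups.

We first show that a second semigroup cannot be admitted, even if it is very close to the first.

**Theorem 3.1.** *Let $\xi_1,\xi_2$ be infinitely divisible with positive means, either both normal or both nonnegative with a finite exponential moment. Suppose that they do not belong to one semigroup. Then there is $c>1$ such that the class of instances whose sizes all lie in these two semigroups is $c$-hard and has $\kappa_m\ge c$ for all large $m$.*

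*Proof.* Let $K_a(s)=\ln\mathbb Ee^{s\xi_a}$. Two constants belong to one semigroup, so we may assume that $\xi_1$ is not constant. Then $K_1$ is strictly convex where it is finite. Also $K_1(s)/s\to\infty$, because $\xi_1$ is unbounded above. Hence

$$J(w,t_1,t_2):=\sup_{s\ge0}\,[ws-t_1K_1(s)-t_2K_2(s)]$$

is finite and convex, and therefore continuous, for positive arguments.

The ratio $K_2/K_1$ is not constant near $0$. Choose $s_1>0$, interior to both domains, at which its derivative is nonzero. Put

$$t_1=\frac1{s_1K_1'(s_1)-K_1(s_1)},\qquad w=t_1K_1'(s_1),\qquad t_2=\sup_{s>0}\frac{ws-1}{K_2(s)}.$$

We have $0<t_2<\infty$, since $ws_1-1=t_1K_1(s_1)>0$ and $K_2(s)\ge s\,\mathbb E\xi_2$.

Both functions $t_aK_a(s)-(ws-1)$ are nonnegative for $s\ge0$. The first is convex and vanishes only at $s_1$. The second is positive at $s_1$, since otherwise both graphs would be tangent to the line there and $(K_2/K_1)'(s_1)$ would vanish. The sum of the two functions is thus bounded away from zero, which means that $J(w,t_1/2,t_2/2)<1$. By continuity there are $c_0>1$ and positive rationals $w'>w$, $t_a'<t_a$ with

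$$J_0:=J\Big(w',\frac{t_1'}{2c_0},\frac{t_2'}{2c_0}\Big)<1.$$

Take an integer $L$ with $0\le L-\ln(2/\delta)\le2$, two items of sizes $\xi_a(t_a'L)$, and capacity $w'L$. For each $a$ there is $s>0$ with $w's-t_a'K_a(s)\ge1$. By Chernoff's bound, each item alone overflows with probability at most $e^{-L}\le\delta/2$. By Cramér's theorem, the overflow probability at $\boldsymbol 1/(2c_0)$ is $e^{-(J_0+o(1))L}$, which exceeds $2\delta$ for small $\delta$. This is a pattern of ratio $c_0$, and Theorem 2.1 gives the claim for any $c\in(1,c_0)$. □

### 3.2 Nonconvexity result for the gamma distribution.

Let $\Gamma_p$ denote a gamma variable with shape $p$ and scale $1$. For $\rho\in(0,1)$, let $\alpha(\rho)\in(0,1)$ be the solution of

$$1-\alpha+\alpha\ln\alpha=\rho.$$

The left side decreases from $1$ to $0$, so $\alpha(\rho)\to1$ as $\rho\to0$.

**Theorem 3.2.** *Fix two rational scales with ratio $\rho<1$, and let $0<\alpha_0<\alpha(\rho)$. Gamma instances with these two scales are $(\alpha_0\ln m/\ln\ln m)$-hard, and $\kappa_m\ge\alpha_0\ln m/\ln\ln m$ for all large $m$.*

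*Proof.* We may take the scales to be $1$ and $\rho$. Choose $\alpha_1$, a rational $\alpha<\alpha(\rho)$ and an integer $k$ with $\alpha_0<\alpha_1<\alpha(1-1/k)$. Let the capacity be an integer $W$ with

$$\delta/100\le e^{-W}W^{-2}\le\delta/4,$$

so that $W\sim\ln(1/\delta)$. Take one item of size $\Gamma_{1/W}$ and $k-1$ items of size $\rho\,\Gamma_{\alpha W/\rho}$.

For $0<p\le1$ and $y\ge1$, integration of the density gives

$$\frac{p\,e^{-y-1}}{y+1}\le\mathbb P(\Gamma_p>y)\le\frac{p\,y^{p-1}e^{-y}}{\Gamma(1+p)}.\tag{3.1}$$

Thus the first item overflows with probability at most $2e^{-W}W^{-2}\le\delta/2$. By Chernoff's bound, each other item overflows with probability at most $\exp(-W(1-\alpha+\alpha\ln\alpha)/\rho)=o(\delta)$.

Put $c=\alpha_1W/\ln W$ and consider the point $\boldsymbol 1/(ck)$. The last $k-1$ items contribute a gamma variable with mean $\alpha(1-1/k)\alpha_1^{-1}\ln W$, whose shape tends to infinity. For some fixed $\eta>0$ and large $W$, this variable exceeds $(1+\eta)\ln W$ with probability at least $1/2$. By (3.1), the overflow probability is at least

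$$\frac12\cdot\frac1{Wck}\cdot\frac{e^{-W-1}W^{1+\eta}}{W+1}=\Omega(\delta W^\eta).$$

This exceeds $2\delta$ for small $\delta$, and Theorem 2.1 applies. □

We prove the matching upper bound for a larger class. A subordinator is of *mixed exponential type* if it has a drift $d\ge0$ and a Lévy measure $\nu$ with

$$\bar\nu(y):=\nu(y,\infty)=\int_0^\infty e^{-\beta y}\,Q(d\beta)$$

for some measure $Q$. In other words, exponential jumps of rate $\beta$ arrive with intensity $Q(d\beta)$. The gamma law with shape $p$ and scale $\theta$ has $Q(d\beta)=p\,d\beta/\beta$ on $\beta>1/\theta$. Inverse Gaussian, lognormal and Pareto laws also belong to this class (see Bondesson [3]).

Normalize the capacity to $1$. For a large integer $\ell$, put $b=\ell+\ell^{1/3}$ and $s=\ell+2\ln\ell<b$, and define

$$\Lambda:=Q(0,b],\qquad K(u):=d\,u+\int_{\beta>b}\frac u{\beta-u}\,Q(d\beta),\qquad\Psi_\ell:=K(s)+(s+1)\Lambda.$$

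The quantity $\Psi_\ell$ is linear in $(d,Q)$. The following lemma shows that it is bounded when the risk is small, and that it controls the risk at small times.

**Lemma 3.1.** *For every $\eta>0$ there is $\ell_0$ such that the following hold for all $\ell\ge\ell_0$ and all $X$ of mixed exponential type. Here $H:=-\ln\mathbb P(X(1)\le1)$.*

1. $\Psi_\ell\le(1+\eta)\,\ell\,(1+e^\ell H)$.
2. $\mathbb P(X(t)>1)\le e^{t\Psi_\ell}\big(t\bar\nu(1)+\ell^{-2}e^{-\ell}\big)$ *for all $t>0$.*

*Proof.* Write $X=Y+Z$, where $Z$ collects the jumps with rates $\beta\le b$. The two processes are independent, $Z$ jumps with intensity $\Lambda$, and $\mathbb Ee^{uY(t)}=e^{tK(u)}<\infty$ for $0\le u<b$.

1\. If $e^{-\ell}<H<\infty$, slow the process down by the factor $e^\ell H$. This divides $\Psi_\ell$ by that factor and, by Lemma 2.1, makes the risk at most $e^{-\ell}$. It is therefore enough to prove $\Psi_\ell\le(1+\eta)\ell$ when $\mathbb P(X(1)>1)\le e^{-\ell}$.

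First we bound $\Lambda$. Let $\lambda=8\ell^{-1/3}$ and $k=\lceil\ell^{1/3}\rceil$. If $\Lambda\ge\lambda$, consider the event that $Z$ has exactly $k$ jumps by time $\lambda/\Lambda$. Their sum is stochastically at least $\Gamma_k/b$, so

$$\mathbb P(X(1)>1)\ge e^{-\lambda}\frac{\lambda^k}{k!}\cdot e^{-b}\frac{b^{k-1}}{(k-1)!}\ge\frac{e^{-\lambda-b}}b\Big(\frac{\lambda b}{k^2}\Big)^k.$$

Since $\lambda b/k^2\to8>e^2$, the right side is at least $e^{-\ell}e^{k-\lambda}/b>e^{-\ell}$ for large $\ell$. Hence $\Lambda<\lambda$, and $(s+1)\Lambda=O(\ell^{2/3})$.

Next we bound $K(s)$. Let $u=\ell-\ln\ell$ and $\tau=\inf\{t\mid Y(t)>1\}$. Up to a null set, $\{\tau<1\}=\{Y(1)>1\}$. For every $z\ge0$, the Lévy measure $\nu_Y$ of $Y$ satisfies

$$\int_{y>z}e^{u(y-z)}\nu_Y(dy)=\int_{\beta>b}\frac{\beta e^{-\beta z}}{\beta-u}\,Q(d\beta)\le\frac b{b-u}\,\nu_Y(z,\infty).$$

We apply the compensation formula to the jump that crosses level $1$, noting that otherwise $Y(\tau)=1$. For large $\ell$ this gives

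$$\mathbb E\big[e^{uY(\tau)};\tau<1\big]\le\frac b{b-u}\,e^u\,\mathbb P(\tau<1)\le\frac b{\ell^{4/3}}\le\frac12.$$

By the strong Markov property, $e^{K(u)}\le e^u+\frac12e^{K(u)}$. Thus $K(u)\le u+\ln2\le\ell$. Comparing integrands, we obtain

$$K(s)\le\frac su\cdot\frac{b-u}{b-s}\,K(u)\le(1+o(1))\,\ell,$$

where the $o(1)$ term depends only on $\ell$. This proves 1.

2\. Condition on $Z$ having $k\ge1$ jumps by time $t$, with rates $\beta_1,\dots,\beta_k$. Let $u=\min(\beta_1,\dots,\beta_k,s)$. Then $Z(t)$ is stochastically at most $\Gamma_k/u$. For every real $y\le s$ we have $\mathbb P(\Gamma_k>y)\le(1+s)^{k-1}e^{-y}$. Taking $y=u(1-Y(t))$, we bound the conditional overflow probability by

$$(1+s)^{k-1}e^{-u}\,\mathbb Ee^{uY(t)}\le(1+s)^{k-1}e^{tK(s)}\Big(e^{-s}+\sum_{j=1}^ke^{-\beta_j}\Big).$$

For $k=0$, Chernoff's bound gives $e^{tK(s)-s}$. The probability of $k$ jumps is at most $(t\Lambda)^k/k!$, and $\mathbb Ee^{-\beta_j}\le\bar\nu(1)/\Lambda$. Summing over $k$ yields

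$$\mathbb P(X(t)>1)\le e^{tK(s)+t(1+s)\Lambda}\big(e^{-s}+t\bar\nu(1)\big),$$

which is the claim. □

**Theorem 3.3.** *For sizes of mixed exponential type, every $\varepsilon>0$ and all $m\ge m_0(\varepsilon,q)$, a linear program has ratio $(1+\varepsilon)\ln m/\ln\ln m$.*

*Proof.* Normalize all capacities to $1$. Fix $\eta>0$, and take $\ell_0\ge3$ as in Lemma 3.1 and so large that $(eB/\eta+1)/\ell_0\le(1-q)/2$. Put $L=\lceil\ln m\rceil$.

The load of row $i$ is of mixed exponential type. Its quantities $\bar\nu_i(1)$ and $\Psi_{i,\ell}$ are linear in $\boldsymbol x$. Let $\mathcal P$ consist of the $\boldsymbol x\in[0,1]^n$ for which some $\boldsymbol h\ge0$ satisfies

$$\sum_ih_i\le B,\qquad\sum_i\bar\nu_i(1)\le B,\qquad\Psi_{i,\ell}\le(1+\eta)\ell(1+e^\ell h_i)\quad(i\le m,\ \ell_0\le\ell\le L).$$

A jump larger than $1$ causes an overflow, so $\bar\nu_i(1)\le H_i(\boldsymbol x)$. Taking $h_i=H_i(\boldsymbol x)$ and using Lemma 3.1, we get $\mathcal S\subseteq\mathcal P$.

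Now let $(\boldsymbol x,\boldsymbol h)$ satisfy the system, and put $t=(1+\eta)^{-3}(\ln L)/L$. For row $i$, choose the largest $\ell\in[\ell_0,L]$ with $e^\ell h_i\le\eta$, or $\ell=\ell_0$ if there is none. In either case, for large $m$,

$$e^{-\ell}\le\frac{eh_i}\eta+\frac1m,\qquad t\Psi_{i,\ell}\le\frac{\ln\ell}{1+\eta}.$$

The second inequality follows in the first case from $(\ln L)/L\le(\ln\ell)/\ell$. In the other case it holds because $\Psi_{i,\ell_0}$ is bounded by a constant and $t\to0$.

By part 2 of Lemma 3.1, the overflow probabilities at $t\boldsymbol x$ have sum at most

$$tL^{1/(1+\eta)}B+\frac1{\ell_0}\sum_i\Big(\frac{eh_i}\eta+\frac1m\Big)\le o(1)+\frac{1-q}2.$$

Hence $t\boldsymbol x\in\mathcal S$ for large $m$. It remains to take $\eta$ small. □

Letting $\rho\to0$ in Theorem 3.2, we obtain the exact threshold.

**Corollary 3.1.** *For gamma sizes with arbitrary scales, $\kappa_m\sim\ln m/\ln\ln m$. For every $\varepsilon\in(0,1)$ and large $m$, the relaxed problem can be approximated in polynomial time within $(1+\varepsilon)\ln m/\ln\ln m$. It is NP-hard to approximate within $(1-\varepsilon)\ln m/\ln\ln m$.*

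### 3.3 Nonconvexity result for the normal distribution.

At high probability levels, unequal variance-to-mean ratios cost only a constant factor.

**Theorem 3.4.** *Consider normal sizes with arbitrary positive means and variances.*

1. *For every $q\in(1/2,1)$ and $1\le c<4/3$, the class is $c$-hard and $\kappa_m\ge c$ for all large $m$.*
2. *For every $\varepsilon>0$ there is $q_0<1$ such that, for all $q\ge q_0$ and all $m$, a linear program has ratio $4/3+\varepsilon$.*

*Proof.* Normalize the capacities to $1$. Let $\Phi$ be the standard normal distribution function and $G(z)=-\ln\Phi(z)$. A row with mean $\mu$ and variance $\sigma^2$ has risk $G(z)$, where $z=(1-\mu)/\sigma$.

1\. By Theorem 2.1 it suffices to find patterns of every ratio $c\in[1,4/3)$. Take an integer $\zeta$ with $0\le\zeta-\sqrt{2\ln(2/\delta)}\le2$. Use two items with $(\mu,\sigma)=(1-\eta,\eta/\zeta)$ and one with $(\mu,\sigma)=(\eta,(1-\eta)/\zeta)$. Each has risk $G(\zeta)\le\delta$. At the point $\boldsymbol 1/(3c)$,

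$$\mu+\zeta\sigma\ge(1-\eta)\Big(\frac2{3c}+\frac1{\sqrt{3c}}\Big)>1$$

for a small fixed rational $\eta>0$. Hence $z=\rho\zeta$ for a constant $\rho\in(0,1)$. The risk at this point is $\delta^{\rho^2+o(1)}\ge2\delta$.

2\. Fix $\eta\in(0,1)$. Since $-G'(z)/G(z)\sim z$, there is $\zeta_0>0$ such that, for $z\ge\zeta_0$, the function $z^2G(z)$ decreases and $G((1+\eta)z)\le\eta G(z)/3$. Choose $q_0$ so that $B\le\eta G(\zeta_0)$. On $\mathcal S$, every row with a nonzero load then has $z\ge\zeta_0$ and $0<\mu<1$. For $\zeta\ge\zeta_0$ it follows that

$$\mu+\zeta^2\sigma^2\le\mu+(1-\mu)\frac{\zeta^2}{z^2}\le\max\Big(1,\frac{\zeta^2}{z^2}\Big)\le1+\frac{G(z)}{G(\zeta)}.\tag{3.2}$$

Let $\zeta_r=(1+\eta)^r\zeta_0$, and let $r_1$ be the first index with $G(\zeta_{r_1})\le B/(3m)$. The means $\mu_i$ and variances $\sigma_i^2$ are linear in $\boldsymbol x$. Define $\mathcal P$ by

$$\boldsymbol h\ge0,\qquad\sum_ih_i\le B,\qquad\mu_i+\zeta_r^2\sigma_i^2\le1+\frac{h_i}{G(\zeta_r)}\quad(i\le m,\ 0\le r\le r_1).$$

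By (3.2), $\mathcal S\subseteq\mathcal P$.

Given a solution and a row $i$, take the largest $r\le r_1$ with $h_i\le\eta G(\zeta_r)$. With $t=\frac34(1+\eta)^{-5}$ we get $t\mu_i+\zeta_{r+2}^2t\sigma_i^2\le3/4$. Since $\sqrt y\le y+1/4$, this implies $t\mu_i+\zeta_{r+2}\sqrt{t\sigma_i^2}\le1$. Thus $H_i(t\boldsymbol x)\le G(\zeta_{r+2})$.

If $r<r_1$, this bound is at most $\eta G(\zeta_{r+1})/3<h_i/3$. If $r=r_1$, it is at most $B/(3m)$. The total risk is at most $2B/3$, so $t\boldsymbol x\in\mathcal S$. Take $\eta$ small. □

### 3.4 Nonconvexity result for scaled Poisson distributions.

Positive multiples of Poisson variables turn out to be asymptotically the worst case among all nonnegative sizes.

**Theorem 3.5.** *For positive multiples of Poisson variables, $\kappa_m\ge\sqrt{2m/B}$ for every $m$. For arbitrary nonnegative infinitely divisible sizes, a linear program has ratio $(1+o(1))\sqrt{2m/B}$ as $m\to\infty$.*

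*Proof.* First we prove the lower bound. Take two items and $m$ identical rows of capacity $1$, with sizes $\mathrm{Pois}(\lambda)$ and $D^{-1}\mathrm{Pois}(D/2)$. In each row, the first item has risk $\lambda-\ln(1+\lambda)\le\lambda^2/2$. For $D\ge4$, the second has risk at most $4/D$ by Chebyshev's inequality. With $\lambda=\sqrt{2B/m}$ and $D$ large, both unit vectors lie in $\mathcal S$.

A row overflows whenever both items make a nonzero contribution. As $D\to\infty$, the lower limit of the total risk at $(1-\eta,\eta)/c$ is therefore at least $m\lambda(1-\eta)/c$. This exceeds $B$ if $c<(1-\eta)\sqrt{2m/B}$. Let $\eta\to0$.

Next we prove the upper bound. Normalize the capacities to $1$. If the load of row $i$ has drift $d_i$ and Lévy measure $\nu_i$, define the linear forms

$$a_i=\nu_i(1,\infty),\quad b_i=\nu_i(\tfrac12,1],\quad g_i=\nu_i(\tfrac13,\tfrac12],\quad M_i=d_i+\int_{(0,1/2]}y\,\nu_i(dy).$$

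On $\mathcal S$ they satisfy four bounds.

- We have $a_i\le H_i$, as before.
- Two jumps in $(\frac12,1]$ cause an overflow, so $H_i\ge b_i-\ln(1+b_i)$. Write $b_i=r+r^2/2$ with $r\ge0$. Then $\ln(1+b_i)\le r$, so $r^2/2\le H_i$ and $b_i\le\sqrt{2H_i}+H_i$.
- The load without its jumps above $\frac12$ has mean $M_i$ and variance at most $M_i/2$. Chebyshev's inequality and $q>1/2$ give $M_i\le3$, and hence $g_i\le9$.
- Three jumps in $(\frac13,\frac12]$ cause an overflow, so $H_i\ge g_i-\ln(1+g_i+g_i^2/2)$. On $[0,9]$ this function has derivative at least $g_i^2/101$. Thus $g_i\le7H_i^{1/3}$.

By concavity, $\mathcal S$ lies in the polytope $\mathcal P$ given by

$$\sum_ia_i\le B,\qquad\sum_ib_i\le\sqrt{2mB}+B,\qquad\sum_ig_i\le7m^{2/3},\qquad M_i\le3\quad(i\le m).$$

Let $\boldsymbol x\in\mathcal P$ and $t=(1-\varepsilon)\sqrt{B/(2m)}$. Let $X_i'$ and $X_i''$ be the load of row $i$ at $t\boldsymbol x$ without its jumps above $\frac12$ and above $\frac13$, respectively. Markov's inequality gives $\mathbb P(X_i''>\frac12)\le6t$. We also have $\ln\mathbb Ee^{uX_i''}\le9t(e^{u/3}-1)$ for $u\ge0$, and the choice $e^{u/3}=1/t$ gives $\mathbb P(X_i''>1)\le e^9t^3$. Distinguishing at least two, one or no jumps in $(\frac13,\frac12]$, we get

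$$\sum_i\mathbb P(X_i'>1)\le\sum_i\Big(\frac{t^2g_i^2}2+6t^2g_i+e^9t^3\Big)=O(m^{-1/3}).$$

Since $H_i(t\boldsymbol x)\le t(a_i+b_i)-\ln\mathbb P(X_i'\le1)$, the total risk is at most $(1-\varepsilon)B+o(1)$. Hence $t\boldsymbol x\in\mathcal S$ for large $m$. □

Theorem 2.1 does not reach a ratio of order $\sqrt m$, because its construction has too many rows. The next proof uses a counting argument in place of the auxiliary rows. We do not obtain the sharp leading constant here.

**Theorem 3.6.** *There is $c_0>0$, depending on $q$, such that instances whose sizes are multiples of Poisson variables are $c_0\sqrt m$-hard.*

*Proof.* Consider formulas with $N$ clauses, each on three distinct variables, in which every variable occurs five times. By Feige [6], there is $\gamma\in(0,1)$ for which it is NP-hard to decide whether such a formula is satisfiable or every assignment violates at least $2\gamma N$ clauses.

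View the formula as a label cover instance. Here $U$ is the set of clauses, each labeled by its seven satisfying assignments, $V$ is the set of variables, and $R=\{0,1\}$. Take $T=\lceil16\gamma^{-2}\ln N\rceil$, and define the $n$ items and the forms $y_w(r)$ as in (2.5).

For each $w\in V$ and $r\in\{0,1\}$, create one row with capacity $1$ and load

$$\mathrm{Pois}\big(\lambda y_w(r)\big)+D^{-1}\mathrm{Pois}\big(D\,y_w(1-r)/2\big).$$

Each item enters at most one of the two terms, and $m=6N/5$. Choose a rational $\lambda$ between $\frac12\sqrt{B/m}$ and $\sqrt{B/m}$, and an integer $D\ge\max(4m/B,\,10nT|\Omega|)$ of polynomial size. A satisfying assignment gives a selection of value $1$ with total risk at most $m\lambda^2/4+2m/D\le B$.

Suppose that every assignment violates at least $2\gamma N$ clauses, and let $\boldsymbol x\in\mathcal S$ have value $v$. Set all coordinates below $1/(Nn)$ to zero. This preserves feasibility and loses value at most $1/N$. Every positive $y_w(r)$ is now at least $1/(5nT|\Omega|)\ge2/D$.

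Call $w$ *mixed* if $y_w(0)$ and $y_w(1)$ are both positive. In either row of a mixed variable, the second term is nonzero with probability at least $1/2$. Feasibility gives $\lambda y_w(r)\le2$, because $\mathbb P(\mathrm{Pois}(2)\le1)<1/2$. The risk of the row is therefore at least $\frac12(1-e^{-\lambda y_w(r)})\ge\lambda y_w(r)/5$. Consequently

$$\sum_{w\text{ mixed}}\big(y_w(0)+y_w(1)\big)\le5B/\lambda.\tag{3.3}$$

Give each unmixed variable the value $r$ with $y_w(r)>0$, if there is one, and complete the assignment arbitrarily. Consider an item in the support of $\boldsymbol x$ and a position of its walk whose clause has no mixed variable. The label at that position agrees with the assignment. In particular the clause is satisfied and the label is uniquely determined.

Put $\gamma'=\gamma^2/32$. Call a walk *exceptional* if at most $\gamma'T$ of its positions contain a mixed variable. An exceptional walk that carries an item of the support visits violated clauses at most $\gamma'T\le\gamma T$ times. By (2.3), such walks form a fraction at most $2e^{-\gamma^2T/8}$ of $\Omega$. Each carries at most $7^{\gamma'T}\le e^{\gamma^2T/16}$ items of the support. These items have total value at most $2e^{-\gamma^2T/16}\le2/N$.

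Every other item $j$ of the support contributes at least $\gamma'Nx_j/(5|\Omega|)$ to the left side of (3.3). Hence $\gamma'N(v-3/N)/5\le5B/\lambda$, which gives $v=O(m^{-1/2})$. □

### 3.5 Nonconvexity result for one arbitrary semigroup in each row.

Finally we keep the one-parameter structure of [17] but allow any nonnegative semigroup.

**Theorem 3.7.** *Suppose that the sizes in each row belong to one semigroup of nonnegative laws, which may depend on the row. Then $\operatorname{conv}\mathcal S\subseteq2\mathcal S$. For every $1\le c<2$, this class is $c$-hard and $\kappa_m\ge c$ for all large $m$.*

*Proof.* The risk of row $i$ has the form $F_i(t_i(\boldsymbol x))$, where $t_i$ is linear and $F_i$ satisfies Lemma 2.1. If $a>0$ and $F_i(a)<\infty$, then

$$F_i(t)\ge F_i(a)\,\frac{t-a}a\quad\text{for all }t\ge0.\tag{3.4}$$

Indeed, the right side is nonpositive for $t\le a$, and $F_i(t)\ge F_i(a)t/a$ for $t\ge a$.

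Let $\boldsymbol x=\sum_r\alpha_r\boldsymbol x^r$ be a convex combination of points of $\mathcal S$, and put $a=t_i(\boldsymbol x)/2$. Then $F_i(a)$ is finite, because some $t_i(\boldsymbol x^r)$ is at least $a$. Averaging (3.4) gives $H_i(\boldsymbol x/2)\le\sum_r\alpha_rH_i(\boldsymbol x^r)$, which also holds if $a=0$. Summing over $i$ shows that $\boldsymbol x/2\in\mathcal S$.

For the lower bounds, it suffices to find patterns of every ratio $c\in[1,2)$. Choose $k\ge3$ and $\gamma\in(0,1]$ with $(1+\gamma)c<2-1/k$. Take capacity $k$ and the subordinator

$$X(t)=t+(k-1)\Pi(\lambda t),\qquad\lambda=\delta-\delta^2,$$

where $\Pi$ is a Poisson process of unit rate. Its risk satisfies $F(1)\le\lambda^2/2$, and $F(t)=\lambda t$ for $1<t\le k$. Use $k-1$ items of size $X(1)$ and one of size $X(k)$. Their average risk is at most $\lambda+\lambda^2/2\le\delta$. At $\boldsymbol 1/(ck)$ the total time is $(2-1/k)/c>1+\gamma$, so the risk is at least $(1+\gamma)\delta$ for small $\delta$. Theorem 2.1 applies. □

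## 4 Numerical examples.

The estimates of section 3.2 require very large $m$, but nonconvexity is visible in small instances.

First take one row of capacity $120$, two items of sizes $\mathcal N(100,10^2)$ and $\mathcal N(40,40^2)$, and $q=0.97$. Each item fits with probability $\Phi(2)\approx0.977$. At the midpoint $(1/2,1/2)$ the load is $\mathcal N(70,850)$, which fits with probability about $0.957$. Thus $\mathcal S$ is not convex.

Next take $q=0.9$ and $m=20$ rows of capacity $1$. In every row, item 1 has size $\mathrm{Pois}(0.1)$ and item 2 has the constant size $1$. Item 1 alone fits with probability $(1.1e^{-0.1})^{20}\approx0.910$. When $x_2>0$, any Poisson jump causes an overflow, and the probability of fitting is $e^{-2x_1}$. Therefore

$$\mathcal S=\big([0,1]\times\{0\}\big)\cup\big([0,B/2]\times[0,1]\big),$$

and $\kappa(\mathcal S)=2/B\approx18.98$. The expression $\sqrt{2m/B}$ of Theorem 3.5 is about $19.48$ here.
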